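# One Matching for the Whole Decomposition: A Sharp Convex Decomposition Theorem and Robust Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Kavitha write the maximum weight of a matching, for weights in $\{1,\dots,W\}$, as $\sum_i |M_i|$, where $M_i$ is optimal when all weights are lowered by $W-i$. We ask whether one random matching can replace all the $M_i$, and what the numbers $|M_i|$ say about convex functions of the weights. Both questions are answered by the constant $\alpha=\cos^2(\pi/8)\approx 0.854$. Let $\lambda$ be the partition conjugate to $(|M_i|)$. For every nondecreasing convex $\varphi$ with $\varphi(0)=0$, the maximum weight of a matching under $\varphi\circ w$ lies between $\sum_k\varphi(\alpha\lambda_k)$ and $\sum_k\varphi(\lambda_k)$, and $\alpha$ is best possible. As a consequence, every graph has a matching whose $k$ heaviest edges weigh at least $\alpha-\varepsilon$ times as much as any matching with at most $k$ edges, for all $k\ge K(\varepsilon)$. This is optimal and improves the factor $1/\ln 4\approx0.721$ of Matuschke, Skutella and Soto. For a random matching and all $k\ge1$, we improve their factor $1/\ln 4$ to $4/5$.

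## 1. Introduction

Let $G=(V,E)$ be a graph with edge weights $w:E\to\{1,\dots,W\}$. For a weight function $q\ge0$, let $\mathrm{opt}(q)$ be the largest $q$-weight of a matching, and write $x_+=\max(x,0)$. Suppose that $w(e)$ is the value of a partnership and that every partnership costs a fee $t$. The best total surplus is then $\mathrm{opt}((w-t)_+)$, and the matching that attains it depends on $t$.

Kao et al. [9] solved the weighted matching problem in bipartite graphs by lowering this fee one unit at a time, and Huang and Kavitha [7] did so in general graphs. Let $G_i$ consist of the edges on which $w_i=(w-(W-i))_+$ is positive. The decomposition theorem of [7] provides a maximum weight matching $M_i$ in each $G_i$ such that
$$|M_i|=\mathrm{opt}(w_i)-\mathrm{opt}(w_{i-1}),\qquad\text{and hence}\qquad \mathrm{opt}(w)=\sum_{i=1}^W|M_i|. \tag{1}$$

The theorem uses a separate matching for each fee. We ask how well one matching, possibly drawn at random, can do for all fees together. If the loss is measured as a fraction of the surplus, nothing beats the greedy factor $1/2$ (Proposition 2). We therefore charge the loss to the weights, and we show that some random matching $M$ satisfies
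$$\mathbb E\sum_{e\in M}(w(e)-t)_+\ \ge\ \mathrm{opt}\big((\alpha w-t)_+\big)\quad\text{for all }t\ge0,\qquad \alpha=\frac{2+\sqrt2}{4}=\cos^2\frac\pi8. \tag{2}$$

The dual form of (2) extends (1) to convex functions of the weights. Let $\lambda_k$ be the number of indices $i$ with $|M_i|\ge k$, so that (1) reads $\mathrm{opt}(w)=\sum_k\lambda_k$. We prove that every nondecreasing convex $\varphi$ with $\varphi(0)=0$ satisfies
$$\sum_k\varphi(\alpha\lambda_k)\ \le\ \mathrm{opt}(\varphi\circ w)\ \le\ \sum_k\varphi(\lambda_k). \tag{3}$$
Thus the cardinalities $|M_i|$ alone locate the optimum under every such reweighting. The constant $\alpha$ cannot be increased in (2) or (3). We are not aware of an earlier study of either inequality.

**Robust matchings.** The closest earlier work concerns an unknown number of edges rather than an unknown fee. Let $\mathrm{top}_k(M)$ be the weight of the $k$ heaviest edges of $M$, or of all of $M$ if $|M|<k$. Let $f(k)$ be the largest weight of a matching with at most $k$ edges.

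Hassin and Rubinstein [6] found a matching with $\mathrm{top}_k(M)\ge f(k)/\sqrt2$ for all $k$. A path with weights $1,\sqrt2,1$ shows that this is optimal. Fujita et al. [3] and Kakimura and Makino [8] extended the result to other independence systems. Matuschke et al. [10] rounded the weights to randomly shifted powers of two and obtained a random matching with $\mathbb E\,\mathrm{top}_k(M)\ge f(k)/\ln4$. They also derived a single matching with factor $1/\ln 4-\varepsilon$ for all $k$ above a constant. The same path limits the randomized factor to $\alpha$. Since $\sum_{e\in M}(w(e)-t)_+\ge \mathrm{top}_k(M)-tk$, their theorem gives (2) and (3) with $1/\ln4$ in place of $\alpha$.

We improve both guarantees of [10]; see Table 1. For large $k$, inequality (2) yields the optimal factor. For all $k$ we use a second argument, which combines optimal matchings of different sizes greedily and gives $4/5$. We do not close the gap between $4/5$ and $\alpha$.

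**Table 1.** Factors for general graphs.

| Requirement | Earlier | This paper | Upper bound |
|---|---|---|---|
| Inequalities (2) and (3) | $1/\ln4$, implied by [10] | $\alpha$ | $\alpha$ |
| One matching, all $k\ge K(\varepsilon)$ | $1/\ln4-\varepsilon$ [10] | $\alpha-\varepsilon$ | $\alpha$ |
| A random matching, all $k$ | $1/\ln4$ [10] | $4/5$ | $\alpha$ |

## 2. A convex decomposition theorem

We begin with the numbers $\lambda_k$, which we need for real weights as well. For $q:E\to\mathbb R_{\ge0}$, the function $t\mapsto\mathrm{opt}((q-t)_+)=\max_M\,(q(M)-t|M|)$ is convex and piecewise linear, has integer slopes, and vanishes for large $t$. So there are unique numbers $\lambda_1(q)\ge\lambda_2(q)\ge\dots>0$, finitely many, with
$$\mathrm{opt}((q-t)_+)=\sum_k(\lambda_k(q)-t)_+\qquad\text{for all }t\ge0. \tag{4}$$
We abbreviate $\lambda_k(w)$ to $\lambda_k$. This agrees with the definition in Section 1.

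**Proposition 1.** *If $w$ takes values in $\{1,\dots,W\}$, then the $\lambda_k$ are integers and $|M_i|=|\{k:\lambda_k\ge W-i+1\}|$.*

*Proof.* The linear function $w(M_i)-t|M_i|$ never exceeds the convex function (4). By (1), the two agree at $t=W-i$ and at $t=W-i+1$, so they agree in between. Comparing slopes gives both claims. ∎

The next observation explains the form of (2). Its construction adapts an example of Gamlath et al. [4] for online matching.

**Proposition 2.** *The greedy matching has $w_i(M)\ge\mathrm{opt}(w_i)/2$ for all $i$. For every $\gamma>1/2$ there is a weighted bipartite graph in which no random matching has $\mathbb E\,w_i(M)\ge\gamma\,\mathrm{opt}(w_i)$ for all $i$.*

*Proof.* A greedy order for $w$ is a greedy order for every $w_i$, so the first claim is the usual greedy bound.

For the second, take integers $s,L\ge2$ and $W=L^s$. Join $a_p$ to $b_r$ whenever $p,r\ge1$ and the *level* $j=p+r-1$ is at most $s$, and give this edge weight $W-L^{j-1}$. For $i=L^j$, the graph $G_i$ consists of the levels up to $j$, and its weights are at most $L^j$. Level $j$ is a matching of $w_i$-weight $jL^j(1-1/L)$. So the number $n_j$ of edges of $M$ of level at most $j$ must satisfy $\mathbb E\,n_j\ge\gamma(1-1/L)j$. On the other hand,
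$$\sum_{j=1}^s n_j=\sum_{a_pb_r\in M}(s+2-p-r)\le|M|(s+1-|M|)\le(s+1)^2/4.$$
Hence $\gamma(1-1/L)\le(s+1)/(2s)$, which fails for large $s$ and $L$. ∎

Our lower bounds rest on the following exchange property. It holds because an edge meets at most two edges of a matching.

> **(X)** For matchings $I$ and $J$ there is $J'\subseteq J\setminus I$ such that $I\cup J'$ is a matching and $|J\setminus J'|\le2|I|$.

### 2.1. The main inequality

The plan is to apply (4) to the new weights $\varphi\circ w$. Lemma 1 bounds $\mathrm{opt}((w-\theta)_+)$ by a sum with one term for each $\lambda_k(\varphi\circ w)$. This removes the graph from the problem and leaves an inequality about a single convex function, which is Lemma 3. The first step of Lemma 1 is in the style of the local ratio method (Bar-Yehuda and Even [1]).

**Lemma 1.** *Let $q\ge0$ be a weight function and $l\ge0$. Let $H$ be piecewise linear, concave and nondecreasing on $[0,\infty)$, with $H(0)=0$. Then*
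$$\mathrm{opt}\big(H((q-2l)_+)\big)\le2\sum_kH\big((\lambda_k(q)/2-l)_+\big).$$

*Proof.* On a bounded interval, $H$ is a nonnegative combination of functions $\min(x,h)$. Since $\mathrm{opt}$ is subadditive and positively homogeneous, we may assume that $H(x)=\min(x,h)$.

Let $I$ be optimal for $(q-2l-2h)_+$ and contain no edge of weight zero. Let $J$ be optimal for $\min((q-2l)_+,h)$, and take $J'$ from (X). Under the weights $(q-2l)_+$, the matching $I$ weighs $\mathrm{opt}((q-2l-2h)_+)+2h|I|$, while $J'$ weighs at least $\mathrm{opt}(\min((q-2l)_+,h))-2h|I|$. Their union is a matching, so
$$\mathrm{opt}\big(\min((q-2l)_+,h)\big)\le\mathrm{opt}((q-2l)_+)-\mathrm{opt}((q-2l-2h)_+).$$
By (4), the right side equals $2\sum_k\min((\lambda_k(q)/2-l)_+,h)$. ∎

Put $\beta=1-\alpha=(2-\sqrt2)/4$. We will use the identities
$$8\alpha\beta=1,\qquad(2+\sqrt2)\beta=\tfrac12,\qquad(1+\sqrt2)\beta=\alpha-\tfrac12=\tfrac{\sqrt2}4,\qquad\beta-\alpha+\tfrac12=-\sqrt2\beta.$$
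The value of $\alpha$ enters through the next lemma. For $a,b\ge0$ define
$$\kappa(a,b)=\beta(1-a)_++\tfrac12b+\tfrac12\min(b,\alpha a)-\min(\alpha+\tfrac12b,\ \alpha a).$$

**Lemma 2.** *For finitely many numbers $t_j\ge0$ and $m_j\ge0$, we have $\sum_{i,j}m_im_j\,\kappa(t_i,t_j)\ge0$.*

*Proof.* For $x\in[0,1]$ let
$$\chi_x(t)=\begin{cases}-\sqrt2&\text{if }t<x,\\ 1&\text{if }x\le t\le1+4\beta x,\\ 0&\text{if }t>1+4\beta x,\end{cases}\qquad\qquad\rho(a,b)=\int_0^1\chi_x(a)\chi_x(b)\,dx.$$
We show that $\kappa(a,b)+\kappa(b,a)\ge\beta\rho(a,b)$. The sum in the lemma is then at least $\frac\beta2\int_0^1\big(\sum_jm_j\chi_x(t_j)\big)^2dx\ge0$.

Assume $b\le a$. Then $\kappa(b,a)\ge\beta(1-b)_++(a-\alpha b)/2$, so $\kappa(a,b)+\kappa(b,a)$ is at least
$$L(a,b)=\beta(1-a)_++\beta(1-b)_++\tfrac12(a+\beta b)+\tfrac12\min(b,\alpha a)-\min(\alpha+\tfrac12b,\ \alpha a).$$
When $a>1$, put $\xi=\min(1,2\alpha(a-1))$. Then $a\ge1+4\beta\xi$, with equality if $\xi<1$. Moreover, $\chi_x(a)$ is $0$ for $x<\xi$ and $1$ for $x>\xi$.

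*Case 1: $a\le1$.* Here $\rho=b-\sqrt2(a-b)+2(1-a)$. Using $\min(b,\alpha a)\ge\alpha b$, we get
$$L\ge2\beta-\tfrac12a+(\alpha-\tfrac12)b=\beta\rho.$$

*Case 2: $a>1$ and $b\le\xi$.* Here $\rho=-\sqrt2(1-\xi)$ and $\alpha a\ge\alpha+b/2\ge b$. Therefore
$$L=\beta-\alpha+\tfrac12a-\tfrac12\beta b\ \ge\ -\sqrt2\beta+\tfrac32\beta\xi\ \ge\ \beta\rho.$$

*Case 3: $a>1$ and $\xi<b\le1$.* For $b\in[\xi,1]$, the last minimum in $L$ equals $\alpha a$. So $L$ is concave in $b$ on this interval, while $\rho$ is linear. The endpoint $b=\xi$ belongs to Case 2, and it remains to check $b=1$, where $\rho=1-\xi$. If $\alpha a\le1$, then $L=\beta(a+1)/2\ge\beta$. Otherwise, since $a=1+4\beta\xi$,
$$L=\tfrac12(1+\beta)-(\alpha-\tfrac12)a=\beta\big(\tfrac32-\sqrt2\,\xi\big)\ge\beta(1-\xi).$$

*Case 4: $b>1$.* Here $\rho(a,b)=1-\xi=\rho(a,1)$. If $b\ge\alpha a$, then $L\ge\beta(a+b)/2\ge\beta$. Otherwise, for $b\in[1,\alpha a]$ we have
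$$L=\tfrac12(a+\beta b)+\max(-\alpha,\ \tfrac12b-\alpha a),$$
which increases with $b$. So $L(a,b)\ge L(a,1)\ge\beta\rho(a,1)$ by Cases 2 and 3. ∎

Consider now a function
$$\varphi(x)=\sum_jm_j(x-t_j)_+\qquad(m_j>0,\ t_j\ge0), \tag{5}$$
where the sum is finite and nonempty. Let $\psi(z)=\max\{x\ge0:\varphi(x)\le z\}$. This is the inverse of the restriction of $\varphi$ to $[\min_jt_j,\infty)$, and it is concave, increasing and piecewise linear.

**Lemma 3.** *For $\varphi$ as in (5) and every $u>0$,*
$$\sum_jm_j\Big(\alpha\,\psi\big(u+\tfrac12\varphi(t_j/\alpha)\big)-t_j\Big)_+\le u.$$

*Proof.* Write $\theta_j=t_j/\alpha$ and $g_j=\psi(u+\varphi(\theta_j)/2)$, and let $\Lambda$ be the left side.

We may assume that $g_j>\theta_j$ for all $j$. Indeed, if no index has this property, then $\Lambda=0$. Otherwise let $\tilde\varphi$ be the part of (5) formed by these indices, and let $\Delta=\varphi-\tilde\varphi$. As $\Delta$ is nonnegative and nondecreasing, each of these indices satisfies
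$$\tilde\varphi(g_j)=u+\tfrac12\tilde\varphi(\theta_j)+\tfrac12\Delta(\theta_j)-\Delta(g_j)\le u+\tfrac12\tilde\varphi(\theta_j).$$
So replacing $\varphi$ by $\tilde\varphi$ decreases neither these $g_j$ nor $\Lambda$.

We may also assume that $\psi(u)=1$, because dividing all $t_j$ and multiplying all $m_j$ by the same positive number leaves $\Lambda$ unchanged. Thus $u=\varphi(1)$ and
$$\varphi(g_j)=\varphi(1)+\tfrac12\varphi(\theta_j). \tag{6}$$

Next, $g_j\le1+\theta_j/2$. If this failed, convexity and $g_j>\theta_j$ would give
$$\varphi(g_j)-\varphi(1)>\varphi(g_j)-\varphi(g_j-\theta_j/2)\ge\varphi(\theta_j)-\varphi(\theta_j/2)\ge\tfrac12\varphi(\theta_j),$$
contrary to (6).

Let $S=\sum_im_i$. Since $g=(g-t)_++\min(g,t)$, equation (6) yields
$$Sg_j=\sum_im_i\Big[(1-t_i)_++\tfrac12(\theta_j-t_i)_++\min(g_j,t_i)\Big].$$
Substitute this into $\Lambda=\sum_jm_j(\alpha g_j-t_j)$ and use $u=\sum_im_i(1-t_i)_+$. We obtain
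$$S(u-\Lambda)=\sum_{i,j}m_im_j\Big[\beta(1-t_i)_++t_j-\tfrac12(t_j-\alpha t_i)_+-\min(\alpha g_j,\alpha t_i)\Big].$$
Because $\alpha g_j\le\alpha+t_j/2$, the bracket is at least $\kappa(t_i,t_j)$. Lemma 2 now gives $\Lambda\le u$. ∎

**Theorem 1.** *For every graph with nonnegative weights $w$ and every nondecreasing convex function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$,*
$$\sum_k\varphi(\alpha\lambda_k)\le\mathrm{opt}(\varphi\circ w)\le\sum_k\varphi(\lambda_k).$$

*Proof.* Only finitely many values of $\varphi$ occur in the statement. By interpolating them linearly, together with $\varphi(0)=0$, we may assume that $\varphi$ is zero, which is trivial, or has the form (5).

Subadditivity and (4) give the upper bound:
$$\mathrm{opt}(\varphi\circ w)\le\sum_jm_j\,\mathrm{opt}((w-t_j)_+)=\sum_k\varphi(\lambda_k).$$

For the lower bound, let $q=\varphi\circ w$ and $u_k=\lambda_k(q)/2$, so that $\mathrm{opt}(q)=2\sum_ku_k$. For $\theta\ge\min_jt_j$, apply Lemma 1 with $l=\varphi(\theta)/2$ and $H(x)=\psi(x+\varphi(\theta))-\theta$. Since $H((q-2l)_+)=(w-\theta)_+$, we get
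$$\mathrm{opt}((w-\theta)_+)\le2\sum_k\Big(\psi\big(u_k+\tfrac12\varphi(\theta)\big)-\theta\Big)_+.$$
Take $\theta=t_j/\alpha$, multiply by $\alpha m_j$, and sum over $j$. By (4), the left side becomes $\sum_k\varphi(\alpha\lambda_k)$. By Lemma 3, the right side becomes at most $2\sum_ku_k=\mathrm{opt}(q)$. ∎

For integer weights, Proposition 1 turns the upper bound into $\sum_i|M_i|\big(\varphi(W-i+1)-\varphi(W-i)\big)$. The lower bound is the same expression with $\varphi(\alpha x)$ in place of $\varphi(x)$.

### 2.2. Consequences: one matching for all fees, and for all large sizes

**Theorem 2.** *Every graph with nonnegative weights has a random matching satisfying (2). For rational weights, its distribution can be computed in polynomial time.*

*Proof.* Let $T=\{0\}\cup\{w(e):e\in E\}$. The left side of (2) is linear between consecutive points of $T$, the right side is convex, and both vanish for $t\ge\max T$. So it suffices to satisfy (2) on $T$.

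By the minimax theorem, this is possible if, for all multipliers $m_t\ge0$ $(t\in T)$, some matching $M$ has
$$\sum_{e\in M}\sum_tm_t(w(e)-t)_+\ge\sum_tm_t\,\mathrm{opt}((\alpha w-t)_+).$$
This is the lower bound of Theorem 1 for $\varphi(x)=\sum_tm_t(x-t)_+$.

For the algorithm, note that $\mathrm{opt}((\gamma w-t)_+)=\max_k(\gamma f(k)-tk)$ for $\gamma\ge0$. Maximize $\gamma\le1$ over points $x$ of the matching polytope, subject to
$$\sum_ex_e(w(e)-t)_+\ge\gamma f(k)-tk\qquad(t\in T,\ 0\le k\le|V|/2).$$
The optimum is at least $\alpha$. In polynomial time one can solve this linear program and write its solution as a convex combination of matchings (Grötschel et al. [5]). ∎

To pass to a single matching, we use the following result of Chekuri et al. [2].

> There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in(0,1/2)$, and let $x$ lie in a matching polytope or a matroid intersection polytope. One can sample, in polynomial time for fixed $\gamma$, an integral solution $R$ such that $\Pr[e\in R]=(1-\gamma)x_e$ for all $e$, and for all $F\subseteq E$ and $\delta\in[0,1]$,
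> $$\Pr\big[|R\cap F|\le(1-\delta)(1-\gamma)x(F)\big]\le\exp\big(-c_0\gamma\delta^2(1-\gamma)x(F)\big).$$

The idea of trading randomness for a lower bound on $k$ is due to Matuschke et al. [10].

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $K=O(\varepsilon^{-4}\log(1/\varepsilon))$ such that every graph with nonnegative weights has a matching $M$ with $\mathrm{top}_k(M)\ge(\alpha-\varepsilon)f(k)$ for all $k\ge K$.*

*Proof.* Let $x_e$ be the probability that the random matching of Theorem 2 contains $e$, and let $n(s)=x(\{e:w(e)>s\})$. With $t=\inf\{s\ge0:n(s)\le k\}$, inequality (2) gives
$$\int_0^\infty\min(n(s),k)\,ds=tk+\sum_ex_e(w(e)-t)_+\ge\alpha f(k). \tag{7}$$

Let $\eta=\varepsilon/6$ and round $x$ to a matching $R$ with $\gamma=\eta$. Let $N(s)$ count the edges of $R$ heavier than $s$, so that $\mathrm{top}_k(R)=\int_0^\infty\min(N(s),k)\,ds$. Put
$$A=\ln(2/\eta^2),\qquad K_0=\frac{A}{c_0\eta^3(1-\eta)},\qquad K=\lceil K_0/\eta\rceil,\qquad s_0=\inf\{s\ge0:n(s)<K_0\}.$$

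First consider the thresholds $s<s_0$. Group them by the integer $j\ge0$ for which $K_0(1+\eta)^j\le n(s)<K_0(1+\eta)^{j+1}$. For each nonempty group, let $F_j$ be the smallest of its nested sets $\{e:w(e)>s\}$. Call $R$ *good* if $|R\cap F_j|\ge(1-\eta)^2x(F_j)$ for all these $j$. The probability that $R$ is not good is at most
$$\sum_{j\ge0}e^{-A(1+\eta)^j}\le\frac{e^{-A}}{1-e^{-\eta}}\le\eta.$$
A good $R$ has $N(s)\ge(1-3\eta)n(s)$ for all $s<s_0$.

For the remaining thresholds, let $Y=\int_{s_0}^\infty\min(N(s),K)\,ds$, so that $0\le Y\le f(K)$. The event $N(s)>K$ requires $s<f(K)/K$, and $\mathbb E\,N(s)\le K_0$ for $s>s_0$. Hence truncation at $K$ costs at most $K_0f(K)/K\le\eta f(K)$ in expectation. The outcomes that are not good contribute at most $\eta f(K)$ to $\mathbb E\,Y$. So some good outcome has
$$Y\ge(1-\eta)\int_{s_0}^\infty n(s)\,ds-2\eta f(K).$$
For this outcome and every $k\ge K$, inequality (7) gives
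$$\mathrm{top}_k(R)\ge(1-3\eta)\alpha f(k)-2\eta f(K)\ge(\alpha-\varepsilon)f(k).\qquad∎$$

The path of Hassin and Rubinstein [6] shows that all three theorems are sharp.

**Proposition 3.** *In Theorems 1, 2 and 3, the constant $\alpha$ cannot be increased, even for forests with integer weights and for any choice of $K$. Nor is there always a random matching with $\mathbb E\,\mathrm{top}_k(M)\ge\gamma f(k)$ for all $k$, if $\gamma>\alpha$.*

*Proof.* The path with weights $1,\sqrt2,1$ has $\lambda=(\sqrt2,\,2-\sqrt2)$. For $\varphi(x)=x+\sqrt2(x-1)_+$ and $\gamma>\alpha$, we have $\mathrm{opt}(\varphi\circ w)=2$ and
$$\sum_k\varphi(\gamma\lambda_k)\ge4\gamma-\sqrt2>2.$$
This settles Theorem 1. It also settles Theorem 2, since (2) with a constant $\gamma$ implies the lower bound in (3) with the same constant.

Now take $K$ disjoint copies of the path, so that $f(K)=\sqrt2K$ and $f(2K)=2K$. A matching with $pK$ middle edges satisfies
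$$\frac{\mathrm{top}_K(M)}{f(K)}+\frac{\mathrm{top}_{2K}(M)}{f(2K)}\le\frac{\sqrt2p+1-p}{\sqrt2}+\frac{\sqrt2p+2(1-p)}2=2\alpha.$$
The same bound holds in expectation, which proves the other two claims. For integer weights, approximate $\sqrt2$ by rationals and scale. ∎

## 3. Robust randomized matchings for every size

Inequality (2) does not bound $\mathbb E\,\mathrm{top}_k(M)$ by $\alpha f(k)$ for small $k$, because $\mathrm{top}_k$ is not linear in the edges of $M$. In this section we cut matchings by the ranks of their edges, where Lemma 1 cut them by weight.

Let $\nu$ be the largest size of a matching. It suffices to consider $k\le\nu$. For $1\le k\le\nu$, fix a matching $O_k$ with at most $k$ edges and weight $f(k)$. Let $o^k_1\ge o^k_2\ge\cdots$ be its edge weights, followed by zeros.

**Definition 1.** A *plan* is a path from $0$ to $\nu$ in the directed graph that has an arc $(l,r,k)$ from $l$ to $r$ for all $0\le l<r\le\nu$ and $1\le k\le\nu$. An arc $(l,r,k)$ of the plan *promises* the weight $\pi_i=o^k_{l+i}$ to each position $i$ with $l<i\le r$.

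A plan is executed as follows.

1. Set $M=\emptyset$.
2. For each arc $(l,r,k)$ of the plan, in order:
   - (a) Let $J'$ be the set of edges of $O_k$ that meet no edge of $M$.
   - (b) Add the $r-l$ heaviest edges of $J'$ to $M$, or all of $J'$ if it has fewer.
3. Return $M$.

When the arc $(l,r,k)$ is reached, $|M|\le l$, so at most $2l$ edges of $O_k$ are missing from $J'$. The $j$-th edge added therefore weighs at least $o^k_{2l+j}=\pi_{l+j}$, and if there is no such edge, this promise is zero. Consequently
$$\mathrm{top}_j(M)\ge\pi_1+\dots+\pi_j\qquad(1\le j\le\nu). \tag{8}$$

**Lemma 4.** *Let $p_1,\dots,p_\nu\ge0$ and $c_i=\sum_{k\ge i}p_k$. Some plan has $\sum_ic_i\pi_i\ge\frac45\sum_kp_kf(k)$.*

*Proof.* By continuity we may assume that $c_\nu>0$. Let $\Gamma(r)=c_1+\dots+c_r$, which is increasing and concave on $\{0,\dots,\nu\}$.

*Step 1: a nonincreasing profile.* Let $C(r)$ be the largest value of $\sum_{i\le r}c_i\pi_i$ over paths from $0$ to $r$. Then $C(0)=0$, and for all $l<r$ and all $k$,
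$$C(r)\ge C(l)+\sum_{l<i\le r}c_io^k_{l+i}.$$
Take the upper concave hull of the points $(\Gamma(r),C(r))$, and let its vertices correspond to $0=l_0<l_1<\dots<l_m=\nu$. Let $a_i$ be its slope between $\Gamma(i-1)$ and $\Gamma(i)$. The sequence $(a_i)$ is nonnegative, nonincreasing, and constant on each *block* $(l_s,l_{s+1}]$. We have $C(\nu)=\sum_ic_ia_i$. Since the hull meets $C$ at $l_s$ and is at least $C$ at $r$,
$$\sum_{l_s<i\le r}c_io^k_{l_s+i}\le\sum_{l_s<i\le r}c_ia_i\qquad\text{for all }s,\ k\text{ and }l_s<r\le\nu. \tag{9}$$

*Step 2: multipliers.* For $0\le j\le\nu$, let $A_s(j)=\Gamma(j-l_s)-\Gamma(l_s)$ if $j\ge2l_s$, and $A_s(j)=0$ otherwise. Fix $k$. For the indices $s$ with $2l_s<k$, put $j_s=\min(k,2l_{s+1})$ and define $\mu^k_s$ successively by
$$\sum_{s'\le s}\mu^k_{s'}A_{s'}(j_s)=j_s.$$
For the other indices put $\mu^k_s=0$. Note that $\mu^k_s$ is the same for all $k\ge2l_{s+1}$.

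The multipliers are nonnegative, by induction on $s$. This is clear for $s=0$. For $s\ge1$, the function $\sum_{s'<s}\mu^k_{s'}A_{s'}(j)$ is concave for $j\ge2l_{s-1}$ and equals $j$ at $2l_{s-1}$ and at $2l_s$. So it is at most $j$ at $j=j_s$, and $\mu^k_s\ge0$.

Let $D(j)=\sum_s\mu^k_sA_s(j)$. On each interval $[2l_s,j_s]$, the function $D$ is concave and equals $j$ at both ends. Hence $D(j)\ge j$ for $j\le k$, and $D(k)=k$. Summation by parts and (9) give
$$f(k)\le\sum_{j\le k}(o^k_j-o^k_{j+1})D(j)=\sum_s\mu^k_s\sum_{l_s<i\le k-l_s}c_io^k_{l_s+i}\le\sum_s\mu^k_s\sum_{l_s<i\le k-l_s}c_ia_i.$$

The sequence $(a_i)$ is a nonnegative combination of the indicator sequences of the sets $\{1,\dots,X\}$ with $X\in\{l_1,\dots,l_m\}$. It therefore suffices to prove, for each such $X$, that
$$\sum_kp_kQ_k\le\tfrac54\Gamma(X),\qquad\text{where}\quad Q_k=\sum_s\mu^k_s\sum_{l_s<i\le\min(X,\,k-l_s)}c_i. \tag{10}$$

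*Step 3: bounding $Q_k$.* We always have $Q_k\le D(k)=k$. For $k\ge2X$ we have $Q_k=Q_{2X}$, because only the indices with $l_{s+1}\le X$ contribute.

Let $X<k\le2X$. Then
$$k-Q_k=\sum_s\mu^k_s\sum_{l_s<h\le k-X}c_{X+h-l_s}\ \ge\ \sum_{h=1}^{k-X}c_{X+h}\sum_{s:\,l_s<h}\mu^k_s. \tag{11}$$
For $1\le h\le X$, let $d_h$ be the average of $c$ over the block containing $h$. We claim that the last inner sum in (11) is at least $1/d_h$.

Let $h\le k-X$ lie in the block $(l_s,l_{s+1}]$, and call that inner sum $\mu$. Since $l_{s+1}\le X$, we have $k\ge X+h>l_{s+1}+l_s$. Thus $2l_s<k$ and $j_s-l_s\ge l_{s+1}$. As $c$ is nonincreasing,
$$j_s-2l_s=D(j_s)-D(2l_s)\le\mu\big(\Gamma(j_s-l_s)-\Gamma(l_s)\big)\le\mu\,(j_s-2l_s)\,d_h.$$
This proves the claim.

Altogether, $Q_k\le\omega_1+\dots+\omega_k$ for every $k$, where $\omega_i=1$ for $i\le X$, $\omega_{X+h}=1-c_{X+h}/d_h$ for $1\le h\le X$, and $\omega_i=0$ for $i>2X$. Taking $c_i=0$ for $i>\nu$, we conclude that
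$$\sum_kp_kQ_k\le\sum_ic_i\omega_i=\Gamma(X)+\sum_{h=1}^Xc_{X+h}\Big(1-\frac{c_{X+h}}{d_h}\Big)\le\Gamma(X)+\frac14\sum_{h=1}^Xd_h=\frac54\Gamma(X).$$
This is (10). ∎

**Theorem 4.** *Every graph with nonnegative weights has a random matching $M$ with $\mathbb E\,\mathrm{top}_k(M)\ge\frac45f(k)$ for all $k\ge1$. For rational weights, its distribution can be computed in polynomial time.*

*Proof.* We have $\sum_ic_i\pi_i=\sum_kp_k(\pi_1+\dots+\pi_k)$. So Lemma 4 and the minimax theorem give a random plan with $\mathbb E(\pi_1+\dots+\pi_k)\ge\frac45f(k)$ for all $k\le\nu$. Executing it and applying (8) proves the first claim.

These expectations are linear in the unit flow that the random plan induces on the $O(\nu^3)$ arcs. We can therefore find a suitable flow by linear programming and decompose it into paths. ∎

In the maximum priority matching problem studied in [10], a distribution $(p_k)$ is given and $\sum_kp_k\,\mathrm{top}_k(M)$ is to be maximized. The optimum is at most $\sum_kp_kf(k)$, and a best plan is a longest path in an acyclic graph. Lemma 4 thus gives a deterministic polynomial-time $4/5$-approximation, compared with $1/\ln4$ in [10].

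**b-matchings and matroid intersection.** An independence system is *2-extendible* (Mestre [11]) if, whenever $A\subseteq B$ and $A+e$ are independent, there is $Z\subseteq B\setminus A$ with $|Z|\le2$ such that $(B\setminus Z)+e$ is independent. Inserting the elements of $I\setminus J$ into $J$ one at a time shows that such a system satisfies (X).

The proofs of Theorem 1 and of the existence claims in Theorems 2 and 4 use only (X) and closure under subsets; in step 2(a), one takes $J'$ from (X). These statements therefore hold in every 2-extendible system. This covers the intersection of two matroids and, after replacing each edge by as many parallel copies as its capacity, capacitated $b$-matchings in general graphs. Since the rounding of [2] applies to matroid intersection, so does Theorem 3. In particular, it holds for the bipartite capacitated $b$-matchings of [7].

## 4. Conclusions and open problems

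The cardinalities in the decomposition theorem determine the maximum weight of a matching under every nondecreasing convex reweighting that fixes zero, up to a factor $\cos^2(\pi/8)$ in the argument. The same constant is the exact guarantee in (2) for one random matching facing an unknown fee. It is also the exact asymptotic robustness of one matching facing an unknown size.

For a random matching and all sizes, the best factor lies between $4/5$ and $\cos^2(\pi/8)$, and we leave its value open. It would also be useful to have a combinatorial construction of the distribution in Theorem 2 from the matchings $M_1,\dots,M_W$.
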